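# How Many Predictors Can We Order by Deviance? Two-Step Logistic Model Selection with Gaussian Noise Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Mielniczuk and Teisseyre select variables in a possibly misspecified logistic regression by ordering the $p$ predictors according to their drop-one deviances and minimizing the Generalized Information Criterion along this order. They prove consistency for fixed $p$. We determine how far this extends when $p/n\to\kappa>0$, a fixed block of predictors with fixed coefficients is accompanied by independent standard normal noise predictors, and ties are broken at random. For a monotone response function and true predictors satisfying Ruud's linearity condition, we find an explicit $\bar\kappa\le 1/2$ such that a consistent penalty exists for $\kappa<\bar\kappa$ and none exists for $\kappa>\bar\kappa$. This limit is strictly larger than the threshold for existence of the maximum likelihood estimator. Between the two thresholds every penalty $a_n\to\infty$ with $a_n=o(n)$ is consistent, and below the lower one we find the critical penalty. Ruud's condition cannot simply be dropped. For every $\kappa\in(0,1/2)$ we construct a correctly specified model in which, with probability tending to one, the estimator exists and an irrelevant predictor is ranked first.

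**Keywords** Variable selection · Logistic regression · Incorrect model specification · Separation · Phase transition

## 1 Introduction

Let a binary response $y$ depend on $\mathbf x=(1,x_1,\dots,x_p)'$ through

$$P(y=1|\mathbf x)=q(\mathbf x'\beta),\tag{1}$$

where $q:R\to(0,1)$ is unknown. The logistic function $\sigma(v)=e^v/(1+e^v)$ is fitted in place of $q$ to $n$ independent observations, and the goal is to find $t=\{0\}\cup\{j:\beta_j\neq0\}$.

Mielniczuk and Teisseyre [12] order the predictors by the increase in deviance caused by deleting each from the full model. They then minimize the Generalized Information Criterion (GIC) over the resulting $p+1$ nested models. For fixed $p$ they show that this recovers the support $t^*$ of the Kullback–Leibler projection. They also show that $t^*=t$ when $q$ is monotone and nonconstant and Ruud's condition [13] holds. They leave large $p$ open, observing that the first step rules out $p>n$.

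The idea of ordering comes from linear regression, where Zheng and Loh [19, 20] used $t$-statistics. Drop-one statistics in large multivariate linear models are studied in [2]. For logistic regression with many predictors, consistency is known for exhaustive search over small models [3, 7] and for ordering by the Lasso [10]. Neither approach fits the full model without a penalty.

That fit is by now well understood. For normal predictors and $p/n\to\kappa$, Candès and Sur [4] found the value of $\kappa$ at which the maximum likelihood (ML) estimator ceases to exist. Below it the estimator is biased [14, 16, 18], and the deviance of a single null predictor is a rescaled chi-squared variable [14, 15]. Finite-sample bounds up to constants or logarithmic factors are given in [5, 6]. These results do not describe the whole ordering or its interaction with GIC. They suggest that the procedure of [12] stops working when the ML estimator ceases to exist.

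We show that it does not, and find where it does stop. Throughout, a fixed block of predictors is accompanied by independent normal noise predictors, and ties are broken at random.

Our first result assumes a monotone response function and Ruud's condition. Let $\kappa_m$ be the separation threshold for the predictors in $m$ together with the noise, and put $\bar\kappa=\min_{j\in t\setminus\{0\}}\kappa_{t\setminus\{j\}}$. Then $\kappa_t<\bar\kappa$, and for penalties $a_n\to\infty$ with $a_n=o(n)$ the picture is as follows.

| Range | ML estimator in the full model | Consistent penalties |
|---|---|---|
| $0<\kappa<\kappa_t$ | exists | those above an explicit multiple of $\log n$, and none below it |
| $\kappa_t<\kappa<\bar\kappa$ | does not exist | all |
| $\kappa>\bar\kappa$ | does not exist | none |

Our second result concerns the assumptions. For fixed $p$, consistency for $t^*$ needs no linearity condition. For $\kappa>0$ it can fail without one, even when $q=\sigma$ and exhaustive search succeeds. The procedure may then select an irrelevant predictor and nothing else. To our knowledge neither the limit $\bar\kappa$ nor this failure has been described before.

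Section 2 introduces the limiting problem. Section 3 establishes the range of consistency, and Sect. 4 contains the counterexamples. In Sect. 5 we apply the results to the Bayesian Information Criterion (BIC). Technical lemmas are proved in the Appendix.

## 2 Preliminaries

Fix $s\ge1$. Put $f=\{0,\dots,p\}$, $B=\{0,\dots,s\}$, $\mathcal N=f\setminus B$ and $d=p-s$. Split $\mathbf x$ into $u=(1,x_1,\dots,x_s)'$ and $w\in R^d$, and the design matrix into $X=[U,W]$. Every model contains the intercept $0$, and $R^m$ denotes the vectors vanishing outside $m$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The abbreviation "w.h.p." means with probability tending to one.

Let $\varepsilon=2y-1$ and $\ell(y,v)=\log(1+e^v)-yv=\log(1+e^{-\varepsilon v})$. Define

$$L_n(m)=\inf_{\theta\in R^m}\sum_{i=1}^n\ell(y_i,\mathbf x_i'\theta),\qquad GIC(m)=2L_n(m)+a_n|m|,$$

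and $D_j=2[L_n(f\setminus\{j\})-L_n(f)]$. These quantities are defined whether or not the infimum is attained. In particular, $L_n(m)=0$ when model $m$ strictly separates the classes. The procedure of [12] is the following.

**Step 1.** Order the predictors so that $D_{j_1}\ge\dots\ge D_{j_p}$. We resolve ties by a uniform random permutation independent of the data.

**Step 2.** Let $\hat t_{gr}$ minimize GIC over $\mathcal M_{\rm nested}=\{\{0,j_1,\dots,j_k\}:0\le k\le p\}$.

We use the following assumptions.

(B1) The law of $(u,y)$ does not depend on $n$, $0<P(y=1|u)<1$, and $Euu'$ is finite and positive definite.

(B2) $w\sim N(0,I_d)$ is independent of $(u,y)$, and $p/n\to\kappa\in(0,\infty)$.

(B3) $a_n\to\infty$ and $a_n/n\to0$.

(R) Model (1) holds with $t=B$. With $T=u'\beta$, the function $q$ is monotone, $q(T)$ is not a.s. constant, and $E(u|T)$ is affine in $T$.

Conditions (B1) and (B2) pass to subvectors of $u$. Hence the lemmas that do not use (R) also apply with any submodel $m\subseteq B$ in place of $B$.

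Let $\beta^*$ minimize $E\ell(y,u'b)$, and let $t^*$ be its support together with $0$. Put

$$r^*=y-\sigma(u'\beta^*),\qquad J=E\sigma'(u'\beta^*),\qquad \lambda=\|r^*\|_2^2/J.$$

Let $G\sim N(0,1)$ be independent of $(u,y)$. The same is then true of $G_\varepsilon=-\varepsilon G$. Following [4], define for $m\subseteq B$

$$\kappa_m=\min_{b\in R^m}E(G_\varepsilon-\varepsilon u'b)_+^2\in(0,1/2].\tag{2}$$

By (B1), this objective and the one defining $\beta^*$ are strictly convex and coercive, so both have unique minimizers. Let $\bar b$ attain $\kappa_B$, and put $\bar r=\varepsilon(G_\varepsilon-\varepsilon u'\bar b)_+$. Then $Er^*u=E\bar ru=0$ and $\|\bar r\|_2^2=\kappa_B$.

The fit with $\kappa n$ noise predictors is described by

$$F(b,\tau)=\min_{\|V\|_2\le\sqrt\kappa\,\tau}E\ell(y,u'b+\tau G+V),\qquad \Lambda_m(\kappa)=\inf_{b\in R^m,\ \tau\ge0}F(b,\tau),\tag{3}$$

where $V$ ranges over functions of $(u,y,G)$. The minimum over $V$ exists by weak compactness. We write $F_\phi$ when $\ell$ is replaced by another convex Lipschitz loss $\phi$. Each $F_\phi$ is Lipschitz in $(b,\tau)$. Equations (4) below are a form of the systems in [14, 16].

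**Lemma 1** *Assume (B1).*

*(a) For $0<\kappa<\kappa_B$, the function $F$ has a unique minimizer $(b_\kappa,\tau_\kappa)$, and $\tau_\kappa>0$. The optimal $Z_\kappa=u'b_\kappa+\tau_\kappa G+V$ and its residual $r_\kappa=y-\sigma(Z_\kappa)$ satisfy*

$$V=\sqrt\kappa\,\tau_\kappa\, r_\kappa/\|r_\kappa\|_2,\qquad Er_\kappa u=0,\qquad Er_\kappa G=-\sqrt\kappa\,\|r_\kappa\|_2.\tag{4}$$

*(b) As $\kappa\uparrow\kappa_B$, we have $r_\kappa/\|r_\kappa\|_2\to\bar r/\|\bar r\|_2$ in $L^2$ and $\Lambda_B(\kappa)\to0$.*

*(c) If $P(y=1|u)=\sigma(u'\beta)$, then $\lambda=1$ and $\kappa_B\ge2J$.*

*Proof* (a) Let $\phi_-(v)=\max(0,-\varepsilon v)\le\ell(y,v)$. If $F_{\phi_-}(b,\tau)=0$, then $\varepsilon V\ge\tau G_\varepsilon-\varepsilon u'b$ for some admissible $V$, so $E(\tau G_\varepsilon-\varepsilon u'b)_+^2\le\kappa\tau^2$. By (2) and (B1) this forces $(b,\tau)=0$. Continuity and homogeneity give, for some $c>0$,

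$$F(b,\tau)\ge F_{\phi_-}(b,\tau)\ge c\|(b,\tau)\|.\tag{5}$$

Thus a minimizer exists. The admissible triples $(b,\tau,V)$ form a convex set, so $Z_\kappa$ is unique by strict convexity of $\ell$. Optimality in $V$ and in $b$ gives the first two equations in (4).

The path $\tau\mapsto u'b_\kappa+\tau(G+\sqrt\kappa\,r_\kappa/\|r_\kappa\|_2)$ is admissible for $\tau\ge0$. The derivative of the expected loss along it at $\tau_\kappa$ is $-Er_\kappa G-\sqrt\kappa\|r_\kappa\|_2$. If $\tau_\kappa=0$, then $r_\kappa$ is independent of $G$ and this derivative is negative, which is impossible. So $\tau_\kappa>0$ and the derivative vanishes. Finally, the identities $EZ_\kappa u=(Euu')b_\kappa$ and $EZ_\kappa G=(1-\kappa)\tau_\kappa$ give uniqueness of $(b_\kappa,\tau_\kappa)$.

(b) If $\alpha\ge0$ is square integrable and $E\alpha\varepsilon u=0$, then

$$E\alpha G_\varepsilon=E\alpha(G_\varepsilon-\varepsilon u'\bar b)\le E\alpha|\bar r|\le\|\alpha\|_2\sqrt{\kappa_B}.\tag{6}$$

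Take $\alpha=|r_\kappa|=\varepsilon r_\kappa$. By (4), the cosine of the angle between $r_\kappa$ and $\bar r$ is at least $\sqrt{\kappa/\kappa_B}$. This proves the first claim. Since $|r_\kappa|\le1$ and $\bar r$ is unbounded, it follows that $\|r_\kappa\|_2\to0$.

Let $\mathcal H(a)=-a\log a-(1-a)\log(1-a)$. We have $\ell(y,Z_\kappa)=\mathcal H(|r_\kappa|)-r_\kappa Z_\kappa$, and $Er_\kappa Z_\kappa=0$ by (4). Hence $\Lambda_B(\kappa)=E\mathcal H(|r_\kappa|)\to0$.

(c) Here $\|r^*\|_2^2=J$ and $E|r^*|=2J$. Apply (6) to $\alpha=|r^*|(G_\varepsilon)_+$. ∎

The next lemma uses the Jensen argument of Li and Duan [11].

**Lemma 2** *Under (B1) and (R), coordinates $1,\dots,s$ of $\beta^*$, of $\bar b$, and of $b_\kappa$ for $0<\kappa<\kappa_t$ are all nonzero. In each case they are proportional to those of $\beta$.*

*Proof* By (1), $E(u'b|T,y,G)=E(u'b|T)$, which is affine in $T$. Replacing $u'b$ and $V$ by their conditional expectations given $(T,y,G)$ increases none of the three objectives. Proportionality follows from uniqueness of the minimizers.

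Suppose the constant of proportionality is zero. The corresponding residual $r\in\{r^*,\bar r,r_\kappa\}$ is then a function of $(y,G)$. For $r_\kappa$ this holds because $Z=b_0+\tau G+\mu(y-\sigma(Z))$ has a unique solution $Z$ when $\mu>0$. Since $\varepsilon E(r|y)>0$ and $Er=0$, we have $E(r|y)=c(y-Ey)$ with $c>0$. Then $Eru=0$ gives ${\rm cov}(q(T),T)=0$. This is impossible when $q$ is monotone and $q(T)$ is nondegenerate. ∎

## 3 Range of Consistency of the Two-Step Procedure

Under (R), put $\bar\kappa=\min_{1\le j\le s}\kappa_{t\setminus\{j\}}$. The main result is the following.

**Theorem 1** *Assume (B1), (B2) and (R). Then $\kappa_t<\bar\kappa\le1/2$, and the following statements hold.*

*(i) If $\kappa<\bar\kappa$, then $t\in\mathcal M_{\rm nested}$ w.h.p. If moreover (B3) holds and $\liminf a_n/\log n>2\lambda$, then $P(\hat t_{gr}=t)\to1$.*

*(ii) If $\kappa_t<\kappa<\bar\kappa$, then w.h.p. the ML estimator in the full model does not exist. Nevertheless $P(\hat t_{gr}=t)\to1$ for every penalty satisfying (B3).*

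*(iii) If $\kappa>\bar\kappa$, then w.h.p. $D_j=0$ for all noise predictors and for at least one true predictor. Moreover $P(t\in\mathcal M_{\rm nested})\to0$, so no penalty is consistent.*

*Remark 1* The ratio $\bar\kappa/\kappa_t$ can be arbitrarily large. If $s=1$ and $P(y=1)=1/2$, then $\bar\kappa=\kappa_{\{0\}}=1/2$. For $x_1\sim N(0,1)$, $q=\sigma$ and $\beta_0=0$, we have $\kappa_t\to0$ as $|\beta_1|\to\infty$ [4, Sect. 2.2].

Below $\kappa_t$ a logarithmic penalty is necessary. Its critical constant depends on the correlation

$$\rho(\kappa)=\frac{Er^*r_\kappa}{\|r^*\|_2\|r_\kappa\|_2}.$$

Both residuals have the sign of $\varepsilon$, so $\rho(\kappa)>0$. Bessel's inequality for the orthogonal pair $r^*,G$, together with (4), gives $\rho(\kappa)^2\le1-\kappa$.

**Theorem 2** *Assume (B1)–(B3), (R) and $\kappa<\kappa_t$. Then $P(\hat t_{gr}=t)$ tends to $1$ if $\liminf a_n/\log n>2\lambda\rho(\kappa)^2$, and to $0$ if $\limsup a_n/\log n<2\lambda\rho(\kappa)^2$.*

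We make no claim at $\kappa=\bar\kappa$, and at $\kappa=\kappa_t$ we give only a sufficient penalty. The selection statements in Theorem 1(ii) and (iii) use the random tie-breaking of Step 1.

The proofs rest on three lemmas, proved in the Appendix. Each assumes only (B1) and (B2). Let $\mathbf r^*=(r_1^*,\dots,r_n^*)'$ and

$$z=W'\mathbf r^*/\|\mathbf r^*\|\sim N(0,I_d).$$

Parts (a) and (b) of the first lemma adapt known results [4, 14, 16] to our setting.

**Lemma 3** *Let $m\subseteq B$.*

*(a) If $\kappa>\kappa_m$, then $L_n(m\cup\mathcal N)=0$ w.h.p.*

*(b) If $\kappa<\kappa_m$, then w.h.p. the ML estimator in $m\cup\mathcal N$ exists, and $L_n(m\cup\mathcal N)/n\xrightarrow{P}\Lambda_m(\kappa)>0$.*

*(c) If $\kappa<\kappa_B$, the full-model estimator $\hat\theta=(\hat b,\hat\gamma)$ satisfies $(\hat b,\|\hat\gamma\|)\xrightarrow{P}(b_\kappa,\tau_\kappa)$ and $z'\hat\gamma/(\|z\|\|\hat\gamma\|)\xrightarrow{P}\rho(\kappa)$.*

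**Lemma 4** *Let $k_n=o(n)$. Uniformly over $S\subseteq\mathcal N$ with $0\le|S|\le k_n$, we have $\|z_S\|^2=o_P(n)$ and*

$$2\Big[\sum_i\ell(y_i,u_i'\beta^*)-L_n(B\cup S)\Big]=(\lambda+o_P(1))\|z_S\|^2+O_P(1).$$

**Lemma 5** *Let $\kappa<\kappa_B$ and $\rho=\rho(\kappa)$. On an extension of the probability space there are independent $\xi,\zeta\sim N(0,I_d)$ and a positive $c_n=O_P(1)$ such that*

$$D_j=c_n\xi_j^2(1+o_P(1))\quad\text{uniformly in }j\in\mathcal N,$$

*and w.h.p. $z=(\rho+o_P(1))\xi+(\sqrt{1-\rho^2}+o_P(1))\zeta$, where the last two remainders are scalars.*

*Proof (Theorem 1)* The inequality $\kappa_t<\bar\kappa$ follows from Lemma 2 and uniqueness of $\bar b$.

*The ordering.* Suppose first that $\kappa<\kappa_t$. For $1\le j\le s$, Lemmas 2 and 3 give

$$D_j/n\xrightarrow{P}2[\Lambda_{t\setminus\{j\}}(\kappa)-\Lambda_t(\kappa)]>0.$$

By Lemma 5, $\max_{j\in\mathcal N}D_j=O_P(\log n)$.

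Now let $\kappa\ge\kappa_t$. Split $\mathcal N$ into a fixed number $K$ of nearly equal blocks $\mathcal N_1,\dots,\mathcal N_K$. For every $j\in\mathcal N$,

$$0\le L_n(f)\le L_n(f\setminus\{j\})\le\max_{k\le K}L_n(f\setminus\mathcal N_k).\tag{7}$$

Lemma 3 applies to the models on the right, with ratio $(1-1/K)\kappa$. If $\kappa>\kappa_t$ and $K$ is large, the right side is zero w.h.p. Then all noise deviances vanish, and the infimum $L_n(f)=0$ is not attained. If $\kappa=\kappa_t$, we let $K\to\infty$ and use Lemma 1(b). This shows that $L_n(f)$ and $\max_{j\in\mathcal N}D_j$ are $o_P(n)$.

For $\kappa_t\le\kappa<\bar\kappa$ and $1\le j\le s$, it follows that $D_j/n\xrightarrow{P}2\Lambda_{t\setminus\{j\}}(\kappa)>0$. Hence for every $\kappa<\bar\kappa$ the true predictors come first w.h.p.

If $\kappa>\bar\kappa$, choose $j\le s$ with $\kappa_{t\setminus\{j\}}<\kappa$. Then $D_j=0$ w.h.p. by Lemma 3(a). The tie-breaking permutation puts $j$ before all of $\mathcal N$ with probability $1/(d+1)$. This proves (iii).

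*The choice of model.* Let $\kappa<\bar\kappa$, and let $S_k$ consist of the first $k$ noise predictors in the ordering. By Lemma 4 with $S=\emptyset$ and the law of large numbers,

$$L_n(m)/n\xrightarrow{P}\min_{b\in R^m}E\ell(y,u'b),\qquad m\subseteq B.\tag{8}$$

By Lemma 2 and (B3), every proper submodel of $t$ therefore has larger GIC than $t$ w.h.p.

Put $k_n=\lceil2n/a_n\rceil=o(n)$. For $k>k_n$ we have $ka_n>2n\log2\ge2L_n(t)$, so $t\cup S_k$ also has larger GIC than $t$. Uniformly in $1\le k\le k_n$, Lemma 4 gives

$$GIC(t\cup S_k)-GIC(t)=ka_n-(\lambda+o_P(1))\|z_{S_k}\|^2+O_P(1).\tag{9}$$

Since $\max_jz_j^2=(2+o_P(1))\log n$, this proves (i).

In case (ii), w.h.p. the noise predictors appear in the order of the tie-breaking permutation, which is independent of $z$. The strong law of large numbers gives $\max_k\|z_{S_k}\|^2/k=O_P(1)$. As $a_n\to\infty$, all differences (9) are positive w.h.p. ∎

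*Proof (Theorem 2)* By the preceding proof it suffices to show that

$$\|z_{S_k}\|^2\le k(2\rho^2+o_P(1))\log n\quad\text{uniformly in }k,\ \text{with equality for }k=1.\tag{10}$$

Let $\xi_{(1)}^2\ge\dots\ge\xi_{(d)}^2$ be the ordered squares. For fixed $a>0$, the number of $j$ with $\xi_j^2>2a\log d$ is binomial with mean $d^{1-a+o(1)}$. It is thus $d^{1-a+o_P(1)}$ for $a<1$, and zero w.h.p. for $a>1$. Using a finite grid of values of $a$ and monotonicity, we obtain

$$\max_k|\xi_{(k)}^2-2\log(d/k)|=o_P(\log n).$$

By Lemma 5, also $\max_{j\in\mathcal N}|D_j/c_n-\xi_j^2|=o_P(\log n)$. Fix $\delta>0$. The two estimates imply that w.h.p., for all $k$, every element of $S_k$ is among the $kn^\delta$ indices with the largest $\xi_j^2$.

Given $\xi$, these indices have at most $(en^\delta)^k$ subsets of size $k$. For each such subset $S$, Chernoff's bound gives $P(\|\zeta_S\|^2>8\delta k\log n)\le2^{k/2}n^{-2\delta k}$. The sum over all subsets and all $k$ is at most $\sum_{k\ge1}(e\sqrt2\,n^{-\delta})^k\to0$. As $\delta$ is arbitrary, $\max_k\|\zeta_{S_k}\|^2/k=o_P(\log n)$.

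Finally, $\|\xi_{S_k}\|^2\le k(2+o_P(1))\log n$, with equality for $k=1$. The representation of $z$ in Lemma 5 now gives (10). ∎

*Remark 2* For comparison, consider exhaustive minimization of GIC (cf. [3, 7]). Under (B1)–(B3) and for any $\kappa>0$, it selects $t^*$ w.h.p. if $\liminf a_n/\log n>2\lambda$. It fails w.h.p. if $\limsup a_n/\log n<2\lambda$.

Indeed, write a model as $m\cup S$ with $m\subseteq B$ and $S\subseteq\mathcal N$. As above, only $|S|\le k_n+s$ matters. If $m\not\supseteq t^*$, then Lemma 4 applied to $m$, together with (8), gives $L_n(m\cup S)\ge L_n(t^*)+cn$ for all such $S$ w.h.p. If $m\supseteq t^*$, then $r^*$, $z$ and $\lambda$ are the same for $m$ as for $B$. Both claims now follow from Lemma 4 and $\max_jz_j^2=(2+o_P(1))\log n$.

## 4 What Is Chosen Without Ruud's Condition

Theorem 1 of [12] requires nothing like (R). When $\kappa>0$, however, the ordering is governed by (2) and (3) rather than by the Kullback–Leibler divergence. These criteria need not favour the true predictors, even when the logistic model is correct.

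**Theorem 3** *Let $x_1\sim N(0,1)$ and $P(y=1|x_1)=\sigma(\beta_1x_1)$ with $\beta_1\ne0$, so that $J=E\sigma'(\beta_1x_1)$. In each of the following cases there is a function $x_2$ of $x_1$ such that $u=(1,x_1,x_2)'$ satisfies (B1), $t=t^*=\{0,1\}$, and the stated conclusion holds under (B2).*

*(i) Let $\kappa\in(0,2J)$ be given. Then w.h.p. the ML estimator in the full model exists and $D_2>\max_{j\ne2}D_j$. Hence $P(\hat t_{gr}=t)\to0$ for every penalty.*

*(ii) For all $\kappa$ in some nonempty open interval and every penalty satisfying (B3), $P(\hat t_{gr}=\{0,2\})\to1$.*

Since $2J\to1/2$ as $\beta_1\to0$, part (i) provides an example for every $\kappa\in(0,1/2)$. Ties play no role in it. In part (ii) the selected and true models have only the intercept in common. In both cases exhaustive search with $a_n=3\log n$ is consistent, by Remark 2 and Lemma 1(c).

*Proof* (i) By Lemma 1(c), every block satisfying (B1) that consists of $1$, $x_1$ and possibly further functions of $x_1$ has threshold at least $2J>\kappa$. Let $(b,\tau)$ and $r$ be given by Lemma 1(a) for the block $(1,x_1)$. We first show that $g(x_1)=E(r|x_1)$ is not identically zero.

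Put $\mu=\sqrt\kappa\,\tau/\|r\|_2$, and let $R(v)$ be the unique solution of $R=\sigma(-v-\mu R)$. By (4), $|r|=R(\varepsilon(b_0+b_1x_1+\tau G))$. With $A(v)=ER(v+\tau G)$, this gives the continuous function

$$g(x)=\sigma(\beta_1x)A(b_0+b_1x)-\sigma(-\beta_1x)A(-b_0-b_1x).\tag{11}$$

Let $K(v)=\log A(-v)-\log A(v)$. If $g\equiv0$, then $K(b_0+b_1x)=\beta_1x$ for all $x$. Thus $b_1\ne0$, and the odd function $K$ is linear.

On the other hand, $R(v)\le e^{-v}$, and $e^vR(v)\to1$ and $R(-v)\to1$ as $v\to\infty$. Dominated convergence gives

$$K(v)=v-\tau^2/2+o(1),\qquad v\to\infty.$$

Since $\tau>0$, the function $K$ is not linear. Hence $g\not\equiv0$.

By (4), $g(x_1)$ is orthogonal to $1$ and $x_1$, so the block $(1,x_1,g(x_1))$ satisfies (B1). Let $\tilde b$ be its optimal coefficient vector. If $\tilde b_2=0$, uniqueness shows that its residual is $r$, and then $Er\,g(x_1)=Eg(x_1)^2>0$ contradicts (4). So $\tilde b_2\ne0$. Define

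$$x_2=\tilde b_1x_1+\tilde b_2\,g(x_1).$$

The block $(1,x_1,x_2)$ has the same linear span, and its optimal coefficient vector is $(\tilde b_0,0,1)$. Therefore

$$\Lambda_{\{0,2\}}(\kappa)=\Lambda_B(\kappa)<\Lambda_{\{0,1\}}(\kappa).$$

By Lemma 3, $D_1=o_P(n)$ while $D_2/n$ has a positive limit. By Lemma 5, the largest noise deviance is $O_P(\log n)$. This proves (i).

(ii) We repeat the construction with (2) in place of (3), and $\bar r$ in place of $r$. Formula (11) now holds with $A(v)=E(G-v)_+$. In this case $K(v)\sim v^2/2$ as $v\to\infty$, so again $K$ is not linear. The resulting $x_2$ satisfies

$$\kappa_{\{0,2\}}=\kappa_B<\kappa_{\{0,1\}}.$$

Let $\kappa$ lie strictly between these two values. By Lemma 3 and (7), w.h.p. $D_2>0$ and all other deviances vanish. Thus $x_2$ comes first and the remaining predictors follow in random order. In particular, w.h.p. $x_1$ is not among the next $k_n=o(n)$ predictors.

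The second part of the proof of Theorem 1(ii) now applies with $\{0,2\}$ in place of $t$, provided the logistic projection on $\{0,2\}$ has nonzero slope. If that slope were zero, we would have ${\rm cov}(y,x_2)=0$. For the intercept-only minimizer of (2), the conditional mean of the residual given $(u,y)$ is a multiple of $y-Ey$. That minimizer would therefore be stationary in $R^{\{0,2\}}$. This gives $\kappa_{\{0,2\}}=\kappa_{\{0\}}\ge\kappa_{\{0,1\}}$, a contradiction. ∎

## 5 Consequences for BIC

The experiments in [12] use $a_n=\log n$. For correctly specified models with centred normal predictors, increasing the number of noise predictors first destroys consistency, then restores it, and finally destroys it again. Consistency returns while the ML estimator still exists.

**Corollary 1** *Let $(x_1,\dots,x_s)$ be centred and nondegenerate normal, $q=\sigma$, $\beta_0=0$ and $\beta_1,\dots,\beta_s\ne0$. Assume (B2) and let $a_n=\log n$. There are $0<\kappa'\le\kappa''<\kappa_t$ such that*

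$$P(\hat t_{gr}=t)\to\begin{cases}0,&0<\kappa<\kappa',\\ 1,&\kappa''<\kappa<\bar\kappa,\ \kappa\ne\kappa_t,\\ 0,&\kappa>\bar\kappa.\end{cases}$$

*For exhaustive BIC, the probability of selecting $t$ tends to $0$ for every $\kappa>0$.*

*Proof* Conditions (B1) and (R) hold, and $\lambda=1$. By Theorems 1 and 2 and Remark 2, it suffices to prove

$$\lim_{\kappa\downarrow0}2\rho(\kappa)^2=2,\qquad\lim_{\kappa\uparrow\kappa_t}2\rho(\kappa)^2\le\frac13+\frac2\pi<1.\tag{12}$$

The constant in (5) can be chosen uniformly for $\kappa\le\kappa_t/2$, so $(b_\kappa,\tau_\kappa)$ stays bounded as $\kappa\downarrow0$. Every limit point satisfies $E\ell(y,u'b+\tau G)\le E\ell(y,u'\beta)$, and so equals $(\beta,0)$ by strict convexity. Hence $r_\kappa\to r^*$ in $L^2$, which gives the first limit.

For the second, Lemma 2 and the symmetry $(T,\varepsilon)\overset{d}{=}(-T,-\varepsilon)$ give $u'\bar b=cT$. We claim that $0<c\le(2\pi)^{-1/2}$.

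Let $\varphi$ be the standard normal density, $\psi(v)=E(G-v)_+$ and $K(v)=\log\psi(-v)-\log\psi(v)$. Differentiation gives $K'(v)=\varphi(v)/[\psi(v)\psi(-v)]$. Write $\psi(v)\psi(-v)=E(G_1-v)_+(v-G_2)_+$ with independent standard normal $G_1,G_2$, and rotate by $45^\circ$:

$$\psi(v)\psi(-v)=\frac12\int\varphi(b+\sqrt2v)\int_{|b|}^\infty(a^2-b^2)\varphi(a)\,da\,db=\frac{e^{-v^2/2}}{4\pi}\int k(b)e^{-(b+v/\sqrt2)^2}db.$$

Here $k(b)=\frac12\int_0^\infty xe^{-x/2}(x+b^2)^{-1/2}dx$ is even and decreasing in $|b|$, so the last integral is largest at $v=0$. Thus $\psi(v)\psi(-v)\le e^{-v^2/2}/(2\pi)$, and $K'\ge\sqrt{2\pi}$.

The derivative in $c$ of the convex function $E(G_\varepsilon-c\varepsilon T)_+^2$ is

$$-2E\,T[\sigma(T)\psi(cT)-\sigma(-T)\psi(-cT)].$$

The bracket has the sign of $T-K(cT)$. The derivative is therefore negative at $c=0$ and nonnegative at $c=(2\pi)^{-1/2}$, which proves the claim.

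Let $\Psi(v)=\psi(v)+\psi(-v)=E|G-v|$. Lemma 1(b) and (c) give

$$\lim_{\kappa\uparrow\kappa_t}2\rho(\kappa)^2=\frac{2[E\sigma'(T)\Psi(cT)]^2}{J\kappa_t}\le\Big[\frac{E\sigma'(T)\Psi(cT)}{E\sigma'(T)}\Big]^2.$$

Let $L$ have the logistic density $\sigma'$. The density of $T$ decreases in $|v|$ and $\Psi(cv)$ increases in $|v|$. By Chebyshev's association inequality, the last ratio is at most $E\Psi(cL)$. The logistic law is a scale mixture of centred normal laws [1] and has variance $\pi^2/3$. Jensen's inequality then gives

$$[E\Psi(cL)]^2\le\frac2\pi\Big(1+\frac{c^2\pi^2}{3}\Big)\le\frac2\pi+\frac13.\qquad∎$$

## Appendix A: Auxiliary Lemmas

We use two published results. In both, $\Gamma$ is a $k\times l$ matrix with independent $N(0,1)$ entries.

*Singular values* [8]. For $v>0$, the event $\|\Gamma\|>\sqrt k+\sqrt l+v$ has probability at most $e^{-v^2/2}$. For $k\ge l$, so does the event $s_{\min}(\Gamma)<\sqrt k-\sqrt l-v$.

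*Gaussian min-max theorem* ([9]; [17], inequalities (16) and (21)). Let $C_1,C_2$ be compact, let $\Xi$ be continuous, and let $\mathbf g,\mathbf h$ be independent standard normal vectors. Put

$$\Phi=\min_{\gamma\in C_1}\max_{\alpha\in C_2}[\alpha'\Gamma\gamma+\Xi(\gamma,\alpha)],\qquad\tilde\Phi=\min_{\gamma\in C_1}\max_{\alpha\in C_2}[\|\gamma\|\mathbf g'\alpha+\|\alpha\|\mathbf h'\gamma+\Xi(\gamma,\alpha)].$$

Then $P(\Phi<c)\le2P(\tilde\Phi\le c)$. If both sets are convex and $\Xi$ is convex-concave, then also $P(\Phi>c)\le2P(\tilde\Phi\ge c)$.

We apply these results conditionally on $(u_i,y_i)_{i\le n}$. Note that $\|X\|\le C\sqrt n$ w.h.p. Also, by truncation and the law of large numbers, for every $\epsilon>0$ there is $\delta>0$ such that w.h.p.

$$\max_{|I|\le\delta n}\sum_{i\in I}\|u_i\|^2\le\epsilon n.\tag{13}$$

**Lemma 6** *Let $\phi$ be either $\phi_-$ or $\phi_\vartheta(v)=\ell(y,v)+\vartheta r^*v$, with $\vartheta\in R$ fixed. Put*

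$$M_n^\phi(b,\tau)=\min_{\|\gamma\|=\tau}\frac1n\sum_i\phi_i(u_i'b+w_i'\gamma),$$

*where $\phi_i$ is the loss for observation $i$. Then $M_n^\phi\ge F_\phi-o_P(1)$ uniformly on compact sets. For fixed $(b,\tau)$, also $\min_{\tau'\le\tau}M_n^\phi(b,\tau')\le F_\phi(b,\tau)+o_P(1)$.*

*Proof* We have $\phi(v)=\max_\alpha[\alpha v-\phi^*(\alpha)]$. Here $\alpha$ ranges over a uniformly bounded compact interval depending on $(u,y)$, and $\phi^*$ is bounded, continuous and convex on it. Fix $(b,\tau)$. On the sphere $\|\gamma\|=\tau$, the auxiliary problem is solved by $\gamma=-\tau\mathbf h/\|\mathbf h\|$ and has value

$$A_n=\frac1n\max_\alpha\Big[\alpha'(Ub+\tau\mathbf g)-\tau\|\mathbf h\|\|\alpha\|-\sum_i\phi_i^*(\alpha_i)\Big].$$

On the ball $\|\gamma\|\le\tau$ its value is at most $A_n$. We show that $A_n\xrightarrow{P}F_\phi(b,\tau)$.

If $\|v\|\le\tau\|\mathbf h\|$, then $A_n\le n^{-1}\sum_i\phi_i(u_i'b+\tau g_i+v_i)$. Take $v_i=(1-\delta)V(u_i,y_i,g_i)$, with $V$ optimal for $F_\phi(b,\tau)$. This choice is admissible w.h.p. Letting $\delta\downarrow0$ gives the upper bound.

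For the lower bound, Sion's minimax theorem in the weak topology of $L^2$ gives

$$F_\phi(b,\tau)=\max_\alpha\{E[\alpha(u'b+\tau G)-\phi^*(\alpha)]-\sqrt\kappa\,\tau\|\alpha\|_2\}.$$

Insert $\alpha_i=\alpha(u_i,y_i,g_i)$ for a maximizer $\alpha$, and apply the law of large numbers.

The min-max theorem now yields both claims for fixed $(b,\tau)$. Uniformity follows from a finite net, because $M_n^\phi$ has Lipschitz constant at most $C\|X\|/\sqrt n$. ∎

### A.1 Proof of Lemma 3

It suffices to take $m=B$.

(a) Let $\Phi=\min_{\|\gamma\|\le1}\max_\alpha\sum_i\alpha_i(-\varepsilon_i)(u_i'\bar b+w_i'\gamma)$, where $\alpha$ ranges over the probability simplex. Taking $\gamma=-\mathbf h/\|\mathbf h\|$ gives

$$\tilde\Phi\le\max_\alpha\|\alpha\|\Big\{\Big[\sum_i(g_i-\varepsilon_iu_i'\bar b)_+^2\Big]^{1/2}-\|\mathbf h\|\Big\}.$$

The braces equal $\sqrt n(\sqrt{\kappa_B}-\sqrt\kappa+o_P(1))$, and $\|\alpha\|\ge n^{-1/2}$. So w.h.p. $\tilde\Phi$ lies below a negative constant, and $\Phi<0$. This means that the classes are strictly separated.

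(b) Apply Lemma 6 to $\phi_-$ on the set $\|(b,\tau)\|=1$. By (5) and homogeneity, w.h.p. $\sum_i\ell(y_i,\mathbf x_i'\theta)\ge cn\|\theta\|/2$ for all $\theta$. Hence $\hat\theta$ exists, is unique, and lies in a fixed ball. Lemma 6 for $\ell$ gives

$$F(\hat b,\|\hat\gamma\|)-o_P(1)\le L_n(f)/n\le F(b_\kappa,\tau_\kappa)+o_P(1).$$

The limit $\Lambda_B(\kappa)$ is positive because it is attained and $\ell>0$. This proves (b). By Lemma 1(a) it also proves the first claim of (c).

(c) Let $V$ be as in (4), and let $V'$ be admissible for $\tau_\kappa$. By convexity,

$$E\phi_\vartheta(Z_\kappa+V'-V)\ge\Lambda_B(\kappa)+\vartheta Er^*Z_\kappa-E(r_\kappa-\vartheta r^*)(V'-V).$$

The last expectation is at most

$$\sqrt\kappa\,\tau_\kappa\Big[\|r_\kappa-\vartheta r^*\|_2-\frac{E(r_\kappa-\vartheta r^*)r_\kappa}{\|r_\kappa\|_2}\Big]=O(\vartheta^2).$$

Lemma 6 for $\phi_\vartheta$, evaluated at $(\hat b,\|\hat\gamma\|)$, therefore gives

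$$\vartheta\,n^{-1}\mathbf r^{*\prime}X\hat\theta\ge\vartheta Er^*Z_\kappa-O(\vartheta^2)-o_P(1).$$

Letting $\vartheta\to0$ from both sides, we obtain

$$n^{-1}\mathbf r^{*\prime}X\hat\theta\xrightarrow{P}Er^*Z_\kappa=\sqrt\kappa\,\tau_\kappa\|r^*\|_2\,\rho(\kappa).$$

Here $n^{-1}\mathbf r^{*\prime}U\hat b\xrightarrow{P}0$ and $\mathbf r^{*\prime}W\hat\gamma=\|\mathbf r^*\|z'\hat\gamma$. Since $\|z\|^2/n\xrightarrow{P}\kappa$, the claim follows. ∎

### A.2 Proof of Lemma 4

There are $e^{o(n)}$ admissible sets $S$, so a union bound gives $\max_S\|z_S\|^2=o_P(n)$. Let $\theta^*=(\beta^*,0)$, and put

$$H(\theta)=\sum_i\sigma'(\mathbf x_i'\theta)\mathbf x_i\mathbf x_i',\qquad H_0={\rm diag}\big(E\sigma'(u'\beta^*)uu',\ JI_d\big).$$

We claim that for any $\epsilon_n\to0$,

$$n^{-1}v'H(\theta)v-v'H_0v=o_P(1)\tag{14}$$

uniformly over admissible $S$, unit vectors $v\in R^{B\cup S}$, and $\|\theta-\theta^*\|\le\epsilon_n$.

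First let $\theta=\theta^*$. The $uu$ block converges by the law of large numbers. Conditionally on $U$, each of the $s+1$ rows of the $uw$ block has i.i.d. centred normal entries with variance $O_P(n)$. Its restriction to $S$ thus has norm $o_P(n)$ uniformly.

For the $ww$ block, fix a unit vector $\gamma$. By Bernstein's inequality, $|n^{-1}\sum_i\sigma'(u_i'\beta^*)[(w_i'\gamma)^2-1]|$ exceeds $\epsilon$ with probability at most $2e^{-c(\epsilon)n}$. A union bound over $1/4$-nets, of total size $e^{o(n)}$, gives (14) at $\theta^*$.

For general $\theta$, let $I=\{i:|\mathbf x_i'(\theta-\theta^*)|>\sqrt{\epsilon_n}\}$. When $\|X\|\le C\sqrt n$, this set has at most $C^2n\epsilon_n$ elements, and

$$|v'[H(\theta)-H(\theta^*)]v|\le\sqrt{\epsilon_n}\,\|X\|^2+(\|U_I\|+\|W_{I,S}\|)^2.$$

The right side is uniformly $o_P(n)$. This follows from (13) and from the singular value bound applied to $e^{o(n)}$ pairs $(I,S)$. So (14) holds.

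The score at $\theta^*$ in the model $B\cup S$ is $\mathbf s_S=(U'\mathbf r^*,\|\mathbf r^*\|z_S)$, and $\|U'\mathbf r^*\|=O_P(\sqrt n)$. Choose $\epsilon_n\to0$ so slowly that $\max_S\|\mathbf s_S\|=o_P(n\epsilon_n)$. For $\|v\|\le\epsilon_n$, the loss at $\theta^*+v$ minus the loss at $\theta^*$ equals

$$-\mathbf s_S'v+\tfrac n2(1+o_P(1))v'H_0v.$$

W.h.p. this is positive on $\|v\|=\epsilon_n$ for all $S$. By convexity the minimum is attained inside the ball. Twice the decrease of the loss is therefore $(1+o_P(1))\,n^{-1}\mathbf s_S'H_0^{-1}\mathbf s_S$, with $H_0$ restricted to $B\cup S$. Since $\|\mathbf r^*\|^2/(nJ)\xrightarrow{P}\lambda$, the lemma follows. ∎

### A.3 Proof of Lemma 5

*The Hessian.* Let $H=H(\hat\theta)$. We show that w.h.p. its eigenvalues lie in $[cn,Cn]$. The upper bound is immediate.

For the lower bound, fix a small $\delta>0$ and consider all sets $I$ of $n-\lfloor\delta n\rfloor$ rows. By (13), w.h.p. $s_{\min}(U_I)\ge c\sqrt n$ for all of them. Projecting $W_I$ orthogonally to the columns of $U_I$ gives, in an orthonormal basis, a standard normal matrix with at least $|I|-s-1$ rows. Since $\kappa<1/2$, its least singular value exceeds $\sqrt n/10$ outside an event of probability $e^{-n/200}$. For small $\delta$, a union bound makes this simultaneous over the at most $e^{n\mathcal H(\delta)}$ sets $I$.

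Consequently $\|U_Ib+W_I\gamma\|$ is at least $\sqrt n\|\gamma\|/10$, and also at least $c\sqrt n\|b\|-C\sqrt n\|\gamma\|$. Hence $s_{\min}(X_I)\ge c'\sqrt n$ for all $I$ w.h.p. By Lemma 3, $\|X\hat\theta\|^2\le Cn$ w.h.p., so $|\mathbf x_i'\hat\theta|\le\sqrt{C/\delta}$ on one such set $I$. The weights $\sigma'(\mathbf x_i'\hat\theta)$ are bounded below there, which gives the lower bound.

*Deviances and Wald statistics.* For $j\in\mathcal N$ put

$$\mathcal W_j=\frac{\hat\theta_j^2}{(H^{-1})_{jj}},\qquad v=\frac{\hat\theta_jH^{-1}e_j}{(H^{-1})_{jj}},\qquad\Delta_i=\mathbf x_i'v,\qquad\omega_j=\max_i|\Delta_i|.$$

We claim that whenever $\omega_j\le1/2$,

$$(1-2\omega_j)\mathcal W_j\le D_j\le e^{\omega_j}\mathcal W_j.\tag{15}$$

The $j$th coordinate of $\hat\theta-v$ is zero, and $v'Hv=\mathcal W_j$. Taylor's formula and $\sigma'(a+h)\le e^{|h|}\sigma'(a)$ give the upper bound.

For the lower bound, let $\hat p_i=\sigma(\mathbf x_i'\hat\theta)$, $\pi_i=\hat p_i(1-\hat p_i)$ and $\mu_i=\hat p_i-\pi_i\Delta_i\in(0,1)$. The likelihood equations give $\sum_i(\mu_i-y_i)\mathbf x_i=-Hv$, which is a multiple of $e_j$. The inequality $\log(1+e^a)\ge\mu a+\mathcal H(\mu)$, with equality at $\mu=\sigma(a)$, then yields

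$$L_n(f\setminus\{j\})\ge\sum_i\mathcal H(\mu_i),\qquad L_n(f)=\sum_i\mathcal H(\hat p_i).$$

Expand $\mathcal H(\mu_i)$ around $\hat p_i$. The linear terms sum to $\hat\theta'Hv=\mathcal W_j$. For $\mu$ between $\hat p_i$ and $\mu_i$ we have $\mu(1-\mu)\ge\pi_i(1-\omega_j)$, so the remainders sum to at least $-\mathcal W_j/[2(1-\omega_j)]$. This proves (15).

*Rotation.* As in [18], we exploit rotational invariance. Replacing $W$ by $WO$, with $O$ an independent Haar orthogonal matrix, does not change the law of the data. Let $Q$ be the $ww$ block of $H^{-1}$. After rotation, the quantities $(H^{-1})_{jj}$, $\hat\theta_j$ and $\mathbf x_i'H^{-1}e_j$ become

$$o_j'Qo_j,\qquad o_j'\hat\gamma,\qquad o_j'(H^{-1}\mathbf x_i)_{\mathcal N},$$

where each column $o_j$ of $O$ is uniform on the unit sphere. Concentration on the sphere and a union bound over $i$ and $j$ give, uniformly,

$$(H^{-1})_{jj}=\frac{{\rm tr}\,Q}{d}(1+o_P(1)),\qquad\hat\theta_j=O_P\Big(\sqrt{\frac{\log n}n}\Big),\qquad\mathbf x_i'H^{-1}e_j=O_P\Big(\frac{\sqrt{\log n}}n\Big).$$

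Here we used the eigenvalue bounds for $H$ and $\|\mathbf x_i\|\le\|X\|$. Thus $\max_j\omega_j=O_P(\log n/\sqrt n)$. By (15), $D_j=(1+o_P(1))\,d\,\hat\theta_j^2/{\rm tr}\,Q$ uniformly in $j\in\mathcal N$.

Let $(v_1,v_2)$ be the Gram–Schmidt orthonormalization of $(\hat\gamma,z)$. Since $\rho<1$, it is defined on a rotation-invariant event that holds w.h.p., and on that event it is a uniform orthonormal pair. Off that event, draw a uniform pair independently.

Take $\nu_1,\nu_2>0$ and $\nu_0$, independent of each other and of everything else, with $\nu_1^2\sim\chi^2_d$, $\nu_2^2\sim\chi^2_{d-1}$ and $\nu_0\sim N(0,1)$. Then

$$\xi=\nu_1v_1,\qquad\zeta=\nu_0v_1+\nu_2v_2$$

are independent standard normal vectors. The first assertion of the lemma holds with $c_n=d\|\hat\gamma\|^2/(\nu_1^2\,{\rm tr}\,Q)=O_P(1)$.

By Lemma 3(c), w.h.p. $z=\|z\|(\rho_nv_1+\sqrt{1-\rho_n^2}\,v_2)$ with $\rho_n\xrightarrow{P}\rho$. Each of $\|z\|$, $\nu_1$ and $\nu_2$ equals $\sqrt d\,(1+o_P(1))$, which gives the second assertion. ∎
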